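# THE NEGATIVE EIGENVALUES ALLOWED BY WOLFE DUALITY IN QUADRATIC SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han and Mangasarian showed that, under linear inequality constraints, weak Wolfe duality and a kernel condition force a quadratic program to be convex. We determine how much nonconvexity weak duality allows when the constraint is a strictly feasible real linear matrix inequality of order $d$ and the dual is feasible. Over all numbers of variables, the largest possible number of negative eigenvalues of the Hessian is $k(k+1)$ for $d=2k$, and $k(k+1)+1$ for $d=2k+1\ge3$. For even $d\ge4$ the maximum is attained only if there is a nonsingular skew-symmetric matrix $J$ such that the slack $X$ and the multiplier $U$ satisfy $U=JXJ^T$ at every Karush-Kuhn-Tucker point. For odd $d\ge3$ we find all possible pairs of numbers of positive and negative eigenvalues.

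AMS Subject Classifications: 90C20, 90C22, 90C46, 15A63

Key Words: Wolfe duality, semidefinite programming, inertia, copositive operators

## 1. INTRODUCTION

Let $S^d$ be the space of real symmetric $d\times d$ matrices. All matrix spaces carry the trace inner product and its norm $|\cdot|$. We study the following program and its Wolfe dual [11]:

$$\text{(1a)}\qquad \underset{x}{\text{Minimize}}\ \ f(x):=\tfrac12x^TQx+p^Tx\quad\text{subject to}\quad G+Ax\succeq0$$

$$\text{(1b)}\qquad \underset{y,U}{\text{Maximize}}\ \ g(y,U):=-\tfrac12y^TQy-\langle G,U\rangle\quad\text{subject to}\quad Qy+p=A^*U,\ \ U\succeq0$$

Here $Q\in S^n$, $p\in R^n$, $G\in S^d$, and $A:R^n\to S^d$ is linear with adjoint $A^*$. We write $\pi$ and $\nu$ for the numbers of positive and negative eigenvalues of $Q$. Weak duality is the relation

$$\text{(2)}\qquad f(x)\ge g(y,U)\quad\text{for all feasible }x\text{ and all feasible }(y,U).$$

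Diagonal data give ordinary quadratic programs, for which the following converse of the duality theorem is known.

**1.1 Theorem** [5, Corollary 3.7] Let $G$ and all values of $A$ be diagonal, and let (1a) and (1b) be feasible. Then $Q$ is positive semidefinite if and only if (2) holds and $z^TQz=0$ implies $Qz=0$.

This fails for matrix inequalities. The program

$$\text{minimize}\quad x_2-x_1^2\quad\text{subject to}\quad\begin{bmatrix}1&x_1\\x_1&x_2\end{bmatrix}\succeq0$$

has value $0$. So does its dual, which maximizes $y_1^2-U_{11}$ subject to $U_{11}\ge y_1^2$. The kernel condition holds, and yet the objective is concave. We therefore ask for the strongest conclusion about $\nu$ that duality does imply.

We say that (1a) and (1b) are *in duality* if $G+Ax\succ0$ for some $x$, (1b) is feasible, and (2) holds. Define

$$\text{(3)}\qquad h(0)=h(1)=0,\qquad h(2k)=k(k+1),\qquad h(2k+1)=k(k+1)+1\qquad(k\ge1).$$

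Theorem 4.5 shows that the largest $\nu$ among pairs in duality is exactly $h(d)$. No nondegeneracy or strict complementarity is assumed. Theorem 4.7 shows that for even $d\ge4$, equality forces a symplectic form on $R^d$. Corollary 4.6 lists the possible pairs $(\pi,\nu)$ for odd $d\ge3$. Corollary 4.8 treats operators which, together with their inverses, are copositive on the semidefinite cone. This is the semidefinite counterpart of the setting of [6].

Earlier converse results [4,5,6] give conditions under which duality forces definiteness or semidefiniteness, and Qi [9] extended the local theory of [4] to semidefinite constraints under strong second order conditions. The closest quantitative result is that of Li and Shu [8]: for $N\ge2$, the Euclidean ball in $R^N$ has a semidefinite lift of order $d$ exactly when $N\le\lfloor d^2/4\rfloor+1$. Example 2.2 below is a lift of the cone over such a ball, and we claim no novelty for that construction. The simple inequality $\nu-\pi\le\lfloor d^2/4\rfloor$ in Theorem 4.5 is a close relative of their lower bound. The new difficulty is that for general $Q$ the solution set may contain large convex pieces. These turn out to add $d/2-1$ negative eigenvalues to the count for the ball when $d$ is even, and none when $d$ is odd.

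Two ideas in the proofs are borrowed. Lemma 4.2 is a form of a conjugation argument for maximal monotone sets [3,12]. The end of the proof of Lemma 3.2 is the real case of Wigner's theorem on maps preserving transition probabilities. We also use these standard facts:

- Strict feasibility gives multipliers for convex conic programs of finite value, and at minimizers of smooth conic programs [2].
- A closed proper convex function attains its infimum if all its directions of recession are directions of constancy [10, Theorem 27.1].
- A semialgebraic set-valued map on $R^\nu$ with nonempty values has a semialgebraic selection, and this selection is $C^2$ on a dense open set [1].
- The common zeros of $m$ homogeneous polynomials of positive degree on $\mathbb C^\rho$ form a variety of dimension at least $\rho-m$ [7].

Section 2 gives the examples. Section 3 contains the linear algebra behind the upper bound, and Section 4 applies it to (1).

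## 2. NONCONVEX PROGRAMS IN DUALITY

The programs in Examples 2.1 and 2.2 are strictly feasible and have feasible duals, so only (2) needs checking.

**2.1 Example** (Symplectic programs) Let $d=2k$ and $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. The operator $Q(X)=JXJ^T$ on $S^d$ is a self-adjoint involution which preserves the semidefinite cone. Minimize $\frac12\langle X,Q(X)\rangle$ subject to $X\succeq0$. The objective is nonnegative on the feasible set. The dual constraint $Q(Y)=U\succeq0$ gives $Y\succeq0$, so $g=-\frac12\langle Y,U\rangle\le0$. Thus (2) holds.

The eigenspace of $-1$ consists of the matrices $\begin{bmatrix}P&R\\R&-P\end{bmatrix}$ with $P,R\in S^k$. Hence $\nu=k(k+1)$ and $\pi=k^2$.

**2.2 Example** (Lifted balls) Let $d=r+s$ with $r,s\ge1$. Let $\alpha\in R$ and $W\in S^s$, and let $Z$ range over an $m$-dimensional subspace of the $s\times r$ matrices. Consider

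$$\text{minimize}\quad\alpha\operatorname{tr}W-|Z|^2\quad\text{subject to}\quad\begin{bmatrix}\alpha I_r&Z^T\\Z&W\end{bmatrix}\succeq0 .$$

Feasibility gives $\alpha W\succeq ZZ^T$, so $f\ge0$. The dual equations say that $\operatorname{tr}U_{11}=\operatorname{tr}W$, that $U_{22}=\alpha I_s$, and that $-Z$ is the projection of $U_{21}$ on the subspace. Since $U\succeq0$,
$$g=|Z|^2-\alpha\operatorname{tr}W\le|U_{21}|^2-\alpha\operatorname{tr}U_{11}\le0.$$
So (2) holds, with $(\pi,\nu)=(1,m+1)$.

If $\alpha$ is fixed at $1$, then $U_{22}=I_s$ and $g=|Z|^2-\operatorname{tr}U_{11}\le0$. So (2) holds again, now with $(\pi,\nu)=(0,m)$. In both versions $m$ can be any integer from $0$ to $\lfloor d^2/4\rfloor$.

Strict feasibility cannot be omitted from our results. Minimize $\langle Y,Z\rangle$ over traceless $Y,Z\in S^d$ subject to $Y\succeq0$. Both programs are feasible and both force $Y=0$, so (2) holds. But $\nu=d(d+1)/2-1$, which exceeds $h(d)$ for $d\ge3$.

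## 3. COMPATIBLE SPACES OF MATRICES

Let $L$ be a subspace of $S^r\times S^s$, let $L_1$ be its projection on the first factor, and let $\mathcal B$ be a subspace of $R^{s\times r}$. We call $(L,\mathcal B)$ *compatible* if the following two conditions hold.

(4a) For all $B\in\mathcal B$ and all $(P,R),(P',R')\in L+\operatorname{span}\{(I,I)\}$,
$$\operatorname{tr}(R'BPB^T)=\operatorname{tr}(RBP'B^T).$$

(4b) $L_1$ contains a positive definite matrix. For each positive definite $P\in L_1$ and each $\varepsilon>0$ there is $R\succeq-\varepsilon I$ with $(P,R)\in L$.

Matrices of order zero count as positive definite. The *excess* of the pair is
$$e:=\dim L_1+\dim\mathcal B-rs .$$

**3.1 Lemma** (Bound on the excess) A compatible pair has $e\le1$ if $r<s$, has $e\le r$ if $r=s$, and has $e\le r(r-s)$ if $r>s$.

**Proof** We use induction on $r+s$. If $r=0$ then $e=0$, so let $r\ge1$. A *pivot* is a nonzero pair $(P_*,R_*)\in L$ of positive semidefinite matrices such that every $P\in L_1$ with range in the range of $P_*$ is a multiple of $P_*$.

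Let $P_*$ generate an extreme ray of the cone of positive semidefinite matrices in $L_1$, and let $P^\circ\in L_1$ be positive definite. By (4b) there are pairs $(P_*+\varepsilon P^\circ,R_\varepsilon)\in L$ with $R_\varepsilon\succeq-\varepsilon I$. Let $\varepsilon\to0$ along a subsequence, dividing by $|R_\varepsilon|$ if it is unbounded. We obtain

$$\text{(5)}\qquad\text{a pivot }(P_*,R_*)\quad\text{or a pivot }(0,N).$$

Now take any pivot $(P_*,R_*)$, with ranks $r_0$ and $s_0$. Put $r_1=r-r_0$, $s_1=s-s_0$ and $\chi=\min(r_0,1)$. Split $R^r$ and $R^s$ into the range (index 0) and the kernel (index 1) of $P_*$ and $R_*$. By (4a) with $(I,I)$,

$$\text{(6)}\qquad\operatorname{tr}(BP_*B^T)=\operatorname{tr}(B^TR_*B)\qquad(B\in\mathcal B).$$

So $BP_*=0$ if and only if $R_*B=0$. The matrices $B\in\mathcal B$ with this property have only the block $B_{11}$, and they form a space $\hat{\mathcal B}$.

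Let $\hat L=\{(P_{11},R_{11}):(P,R)\in L\}$. The pair $(\hat L,\hat{\mathcal B})$ inherits (4a). It also inherits (4b), because $P_{11}\succ0$ implies $P+\lambda P_*\succ0$ for large $\lambda$. Let $\hat e$ be its excess.

An element of $L_1$ with $P_{11}=0$ and $P_{10}=0$ is a multiple of $P_*$. Hence

$$\text{(7)}\qquad\dim L_1\le\dim\hat L_1+r_0r_1+\chi,\qquad\dim\mathcal B\le\dim\hat{\mathcal B}+\min(r_0s,\ s_0r).$$

Adding these inequalities gives
$$e\le\hat e+\chi+\min\{r_1(r_0-s_0),\ r_0(r_1-s_1)\}.$$
The induction hypothesis now yields:

- If $r_1<s_1$, then $e\le1+\chi-r_0\le1$.
- If $r_1>s_1$, then $e\le r_1(r_1-s_1)+\chi+r_1(r_0-s_0)=\chi+r_1(r-s)$. This is at most $1$ for $r\le s$, and at most $r(r-s)$ for $r>s$.
- If $r_1=s_1$, then $e\le r_1+\chi+\min\{r_1(r-s),0\}$. This is at most $1$ for $r<s$, and at most $r$ for $r\ge s$.

Each case gives the claimed bound. □

**3.2 Lemma** (Large excess forces symmetric matrices) Let $(L,\mathcal B)$ be compatible, with $r=s$ and $e\ge2$. There are an integer $\rho$ with $e\le\rho\le r$ and orthonormal bases of $R^r$ and $R^s$ in which $\mathcal B$ contains a subspace of codimension at most $\rho-e$ in $\{\operatorname{diag}(S,0):S\in S^\rho\}$. If $e=r$, the bases can be chosen so that $\mathcal B=S^r$ and $(P,P)\in L$ for all $P\in S^r$.

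**Proof** We use induction on $r$ and keep the preceding notation. The first two cases above give $e\le1$. So every pivot has $r_0=s_0\ge1$ and $e\le\hat e+1$, and hence $r_1\ge\hat e\ge1$.

If some pivot has $e\le\hat e$, then $e\le r_1<r$, and the conclusion for $(\hat L,\hat{\mathcal B})$ implies the conclusion for $(L,\mathcal B)$. We may therefore assume that both inequalities in (7) are equalities for every pivot. This means:

(a) Every $r_1\times r_0$ matrix is the block $P_{10}$ of some $P\in L_1$ with $P_{11}=0$.

(b) As $B$ ranges over $\mathcal B$, the blocks $(B_{00},B_{10})$ take all values, and they determine $B_{01}$ linearly.

*Step 1: every pivot has rank one.* Let $\Phi,\Psi\succ0$ be the leading blocks of $P_*,R_*$. Equation (6) reads
$$\big[\operatorname{tr}(B_{00}\Phi B_{00}^T)-\operatorname{tr}(B_{00}^T\Psi B_{00})\big]+\operatorname{tr}(B_{10}\Phi B_{10}^T)=\operatorname{tr}(B_{01}^T\Psi B_{01}).$$
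As a quadratic form in $(B_{00},B_{10})$, the right side has rank at most $r_0r_1$. The last term on the left already has this rank, so the bracket vanishes identically. Thus $\Phi$ and $\Psi$ are the same multiple of the identity, and we scale them to $I$. Then $|B_{01}|=|B_{10}|$, so $B_{01}=\tau(B_{10})$ for a bijective linear isometry $\tau$.

Polarizing (4a) in $B$ gives $\langle RBP_*-R_*BP,\,B'\rangle=0$ for $(P,R)\in L$ and $B,B'\in\mathcal B$. Take $B_{10}=0$ and $B'_{00}=0$. We get $\langle R_{10}B_{00},B'_{10}\rangle=\langle B_{00}P_{01},\tau(B'_{10})\rangle$, that is,
$$\tau(R_{10}B_{00})=B_{00}P_{01}.$$
The choice $B_{00}=I$ gives $\tau(R_{10})=P_{01}$, so $R_{10}$ takes all values by (a). Hence $\tau(ZH)=H\tau(Z)$ for all $Z\in R^{r_1\times r_0}$ and $H\in R^{r_0\times r_0}$. It follows that
$$HH'\tau(Z)=\tau(ZHH')=H'\tau(ZH)=H'H\tau(Z).$$
Since $r_1\ge1$, all matrices of order $r_0$ commute. So $r_0=1$.

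*Step 2: $L_1=S^r$.* There is no pivot $(0,N)$. By (5) and Step 1, each extreme ray of the positive semidefinite matrices in $L_1$ is generated by some $\xi\xi^T$. By (a), $L_1$ then contains $\xi v^T+v\xi^T$ for all $v$. These vectors $\xi$ span $R^r$ by (4b), so $L_1=S^r$.

*Step 3: identification of $\mathcal B$.* Every unit vector $\xi$ now has a unit partner $\eta=\eta(\xi)$ such that $(\xi\xi^T,\eta\eta^T)$ is a pivot. For two such pivots, (4a) says

$$\text{(8)}\qquad(\eta'^TB\xi)^2=(\eta^TB\xi')^2\qquad(B\in\mathcal B).$$

By (b) and Step 1, some $B\in\mathcal B$ has $B\xi=\eta$ and $B^T\eta=\xi$. So $|\eta^T\eta'|=|\xi^T\xi'|$.

The partners of the standard basis vectors are therefore orthonormal. Use them as the basis of $R^s$, with signs chosen so that $(1,\dots,1)/\sqrt r$ is its own partner. Then $\eta(\xi)=(\epsilon_i\xi_i)$ for some signs $\epsilon_i$, and $|\sum\epsilon_i\xi_i|=|\sum\xi_i|$. If no nonempty set of coordinates of $\xi$ has sum zero, this forces $\eta(\xi)=\pm\xi$. Such $\xi$ are dense in the sphere, so $(P,P)\in L$ for all $P\in S^r$.

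Now (8) becomes the polynomial identity
$$\big(\xi'^T(B-B^T)\xi\big)\big(\xi'^T(B+B^T)\xi\big)=0\qquad\text{on }R^r\times R^r\times\mathcal B.$$
One factor must vanish identically. The second does not, by (b). Thus $\mathcal B\subset S^r$. Its dimension is $r^2+e-\dim S^r$, so its codimension in $S^r$ is $r-e$. Take $\rho=r$. □

**3.3 Lemma** (Parity) Let $(L,\mathcal B)$ be compatible, with $r=s$ and $e\ge2$. Let $\mathcal T$ be a subspace of $R^{t\times r}\times R^{s\times t}$ such that $\langle B,DC\rangle=0$ for all $B\in\mathcal B$ and $(C,D)\in\mathcal T$. If both projections of $\mathcal T$ have codimension less than $e$, then $t$ is even.

**Proof** Use the bases of Lemma 3.2 and complexify all spaces, extending the inner products bilinearly. The vectors $\xi\in\mathbb C^\rho\times\{0\}$ with $\xi\xi^T\in\mathcal B$ include the solutions of at most $\rho-e$ homogeneous quadratic equations. These solutions form a variety $V$ of dimension at least $e$.

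Suppose that the map $(C,D)\mapsto C\xi$ from $\mathcal T$ to $\mathbb C^t$ is not onto. Then some nonzero functional $C\mapsto z^TC\xi$ vanishes on the first projection of $\mathcal T$. Linearly independent vectors $\xi$ give linearly independent functionals. So all such $\xi$ lie in one subspace of dimension less than $e$. The same holds for the map $(C,D)\mapsto D^T\xi$.

Choose $\xi\in V$ outside these two subspaces. The pairs $(u,v)=(C\xi,D^T\xi)$ form a subspace of $\mathbb C^t\times\mathbb C^t$ which projects onto both factors, and on which $v^Tu=\langle\xi\xi^T,DC\rangle=0$. Polarization gives $v^Tu'+v'^Tu=0$, so $u=0$ implies $v=0$. The subspace is thus the graph of a nonsingular skew-symmetric matrix of order $t$. Hence $t$ is even. □

## 4. QUADRATIC PROGRAMS WITH A MATRIX INEQUALITY CONSTRAINT

Let (1a) and (1b) be in duality, and let $c$ be the infimum in (1a), which is finite. After a linear change of variables we have $x=(x_+,x_-,x_0)\in R^\pi\times R^\nu\times R^{n-\pi-\nu}$ and
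$$q(x):=x^TQx=|x_+|^2-|x_-|^2.$$
We write $X=G+Ax$, $X'=G+Ax'$, and so on. Whenever $Qy+p=A^*U$,

$$\text{(9)}\qquad f(x)-g(y,U)=\tfrac12q(x-y)+\langle X,U\rangle .$$

Call the pair (1) *reduced* if the conditions $Qz=0$, $p^Tz\le0$, $Az\succeq0$ imply $Az=0$. These conditions always imply $p^Tz=0$, since $c$ is finite.

**4.1 Lemma** If the pair is not reduced, there is a pair in duality with the same $Q$ and with a constraint of smaller order, possibly zero.

**Proof** Let $z$ violate the condition, and let the columns of $V$ be an orthonormal basis of $\ker Az$. Replace the constraint by $V^TXV\succeq0$, which is strictly feasible.

Every feasible $(y,U)$ for (1b) has $\langle U,Az\rangle=z^T(Qy+p)=0$, so $U=VU'V^T$ with $U'\succeq0$. The two duals are therefore equivalent. If $V^TXV\succ0$, then $x+\lambda z$ is feasible for (1a) for large $\lambda$, and $f(x+\lambda z)=f(x)$. So (2) holds for the new pair at strictly feasible points, and by continuity at all feasible points. □

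Through Lemma 4.4 we assume that the pair is reduced and that $\nu\ge1$.

**4.2 Lemma** For every $w\in R^\nu$ there is a solution $x$ of (1a) with $x_-=w$.

**Proof** The function
$$\varphi(w)=\inf\{\tfrac12|x_+|^2+p^Tx:\ X\succeq0,\ x_-=w\}$$
is proper and convex, and $\varphi(w)\ge c+\frac12|w|^2$. So its conjugate is finite and satisfies $\varphi^*(v)\le\frac12|v|^2-c$.

Fix $v$. By strict feasibility there is $U\succeq0$ with
$$-\varphi^*(v)=\inf_x\ \{\tfrac12|x_+|^2+p^Tx-v^Tx_--\langle U,X\rangle\}.$$
This convex quadratic attains its infimum at some $y$. It is affine in $x_-$, hence independent of $x_-$, and we may take $y_-=v$. Stationarity gives $Qy+p=A^*U$, and the infimum equals $g(y,U)-\frac12|v|^2$. By (2), $\varphi^*(v)\ge\frac12|v|^2-c$.

Thus $\varphi^*(v)=\frac12|v|^2-c$. The closure of $\varphi$ is then the everywhere finite function $c+\frac12|w|^2$, so $\varphi$ equals this function. Finally, the infimum defining $\varphi(w)$ is attained, because in a reduced pair its directions of recession are directions of constancy. □

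A Karush-Kuhn-Tucker (KKT) point is a pair $(x,U)$ with
$$X\succeq0,\qquad U\succeq0,\qquad Qx+p=A^*U,\qquad\langle X,U\rangle=0.$$
By (2) and (9), every KKT point has $f(x)=g(x,U)=c$. Every solution of (1a) is part of a KKT point. If $(y,U)$ solves (1b), take a solution $x$ of (1a) with $x_-=y_-$. Then (9) shows that $Qx=Qy$ and that $(x,U)$ is a KKT point.

For any two KKT points, (9) gives

$$\text{(10)}\qquad\langle X,U'\rangle=-\tfrac12q(x-x')=\langle X',U\rangle .$$

Let $\mathcal I\subset S^d\times S^d$ be the linear span of the pairs $(X,U)$ at KKT points. By bilinearity,

$$\text{(11)}\qquad\langle X,U'\rangle=\langle X',U\rangle\qquad\text{for all }(X,U),(X',U')\in\mathcal I .$$

Let $\Sigma(w)$ be the nonempty set of KKT points with $x_-=w$. For two of its points $q(x-x')\ge0$, so all terms of (10) vanish. Hence $\Sigma(w)$ is convex. It therefore has a *maximal* point $(\bar x,\bar U)$, at which the ranges $E(w)$ of $\bar X$ and $F(w)$ of $\bar U$ contain the corresponding ranges at all points of $\Sigma(w)$. The spaces $E(w)$ and $F(w)$ are orthogonal. Define the affine space
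$$\mathcal A(w)=\{(x,U):\ Qx+p=A^*U,\ \operatorname{range}X\subset E(w),\ \operatorname{range}U\subset F(w)\}.$$
Its points near $(\bar x,\bar U)$ are KKT points. So all its pairs $(X,U)$ lie in $\mathcal I$. All its points also satisfy $q(x-\bar x)=\langle X-\bar X,U-\bar U\rangle=0$.

**4.3 Lemma** Let $(\bar x,\bar U)$ be maximal in $\Sigma(w)$.

(i) If $x$ is feasible, $\operatorname{range}X\subset E(w)$ and $q(x-\bar x)=0$, then $(x,U)\in\mathcal A(w)$ for some $U\succeq0$.

(ii) If $(y,U)$ is dual feasible, $\operatorname{range}U\subset F(w)$ and $q(y-\bar x)=0$, then $(x,U)\in\mathcal A(w)$ for some feasible $x$.

**Proof** Let $\varepsilon>0$ be small. In case (i), both $x$ and $x'=\bar x-\varepsilon(x-\bar x)$ are feasible, and they are optimal by (9). Complete them to KKT points $(x,U)$ and $(x',U')$.

In case (ii), both $(y,U)$ and $(y',U')=(1+\varepsilon)(\bar x,\bar U)-\varepsilon(y,U)$ are dual feasible, and they are optimal by (9). So there are KKT points $(x,U)$ and $(x',U')$ with $Qx=Qy$ and $Qx'=Qy'$.

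In either case $q(x-x')=0$. By (10), the combination $(\varepsilon(x,U)+(x',U'))/(1+\varepsilon)$ is a KKT point, and it belongs to $\Sigma(w)$. Maximality gives $\operatorname{range}X\subset E(w)$ and $\operatorname{range}U\subset F(w)$. □

Choose a maximal point $(x(w),U(w))$ semialgebraically in $w$. On some nonempty open set $\Omega\subset R^\nu$ this choice is $C^2$, and the numbers $r=\dim E(w)$, $s=\dim F(w)$ and $\dim\mathcal A(w)$ are constant. Put $t=d-r-s$.

Fix any $\bar w\in\Omega$, and let $(\bar x,\bar U)$ be the chosen point there. A change $X\mapsto WXW^T$, $U\mapsto W^{-T}UW^{-1}$ gives an equivalent pair of programs. So we may assume that
$$\bar X=\operatorname{diag}(I_r,0,0),\qquad\bar U=\operatorname{diag}(0,0,I_s),$$
with blocks indexed by $E,M,F$.

Dots denote derivatives at $\bar w$ in a direction $a\in R^\nu$. Thus $\dot x_-=a$, $\dot X=A\dot x$ and $Q\dot x=A^*\dot U$. Semidefiniteness and $U(w)X(w)=0$ give

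$$\text{(12)}\qquad\dot X=\begin{bmatrix}*&C^T&B^T\\C&0&0\\B&0&0\end{bmatrix},\qquad\dot U=\begin{bmatrix}0&0&-B^T\\0&0&D^T\\-B&D&*\end{bmatrix},\qquad q(\dot x)=\langle\dot X,\dot U\rangle=-2|B|^2,$$

where $B,C,D$ are linear in $a$. Define
$$\mathcal B=\{B(a):a\in R^\nu\},\qquad\mathcal T=\{(C(a),D(a)):B(a)=0\}.$$
Let $\gamma$ and $\delta$ be the codimensions of the two projections of $\mathcal T$. We identify $(P,R)\in S^r\times S^s$ with $(\operatorname{diag}(P,0,0),\operatorname{diag}(0,0,R))$.

**4.4 Lemma** (Tangent spaces of the solution set)

(i) There are compatible pairs $(L,\mathcal B)$ and $(\tilde L,\mathcal B^T)$, where $L\subset\mathcal I\cap(S^r\times S^s)$ and $\tilde L\subset S^s\times S^r$, whose excesses $e$ and $\tilde e$ satisfy

$$\text{(13)}\qquad\nu\le r(d-r)+e-\gamma,\qquad\nu\le s(d-s)+\tilde e-\delta .$$

(ii) $\langle B,DC\rangle=0$ for all $B\in\mathcal B$ and $(C,D)\in\mathcal T$.

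**Proof** (i) The pairs $(X_{EE},U_{FF})$ with $(x,U)\in\mathcal A(\bar w)$ form an affine space $(I,I)+L^0$, where $L^0$ is a subspace. Put $L=L^0$ if $L^0_1$ contains a positive definite matrix, and $L=L^0+\operatorname{span}\{(I,I)\}$ otherwise. Define $\tilde L$ in the same way with the two factors interchanged.

*Condition (4a).* By bilinearity it suffices to treat pairs $(P,R)$ and $(P',R')$ that come from points $(x,U)$ and $(x',U')$ of $\mathcal A(\bar w)$. On $\Omega$, the spaces $\mathcal A(w)$ have constant dimension and are defined by continuously varying linear equations. So $(x',U')$ extends to a continuous curve $(x'_\lambda,U'_\lambda)\in\mathcal A(\bar w+\lambda a)$.

By (12), $E(\bar w+\lambda a)$ is the graph of a map with blocks $\lambda C+o(\lambda)$ and $\lambda B+o(\lambda)$. A similar statement holds for $F(\bar w+\lambda a)$. Hence
$$(X'_\lambda)_{FF}=\lambda^2BP'B^T+o(\lambda^2),\qquad(U'_\lambda)_{EE}=\lambda^2B^TR'B+o(\lambda^2).$$
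By (11), $\langle X,U'_\lambda\rangle=\langle X'_\lambda,U\rangle$. Dividing by $\lambda^2$ and letting $\lambda\to0$ gives (4a) for both pairs.

*Condition (4b).* By Lemma 4.3(i), each positive semidefinite matrix in $I+L^0_1$ has a positive semidefinite partner in $(I,I)+L^0$. Let $P\in L_1$ be positive definite.

If $L=L^0$, take such a partner $R'$ of $I+P/\varepsilon$. Then $(P,\varepsilon(R'-I))\in L$, as required.

Otherwise write $P=\lambda I+P'$ with $P'\in L^0_1$. Here $\lambda>0$, since $P'$ is not positive definite. So $P/\lambda\in I+L_1^0$ has a positive semidefinite partner, and so does $P$.

For $\tilde L$, use Lemma 4.3(ii) in the same way.

*The inequalities.* The directions $a$ with $B=0$ and $C=0$ form a space of dimension $\nu-\dim\mathcal B-(tr-\gamma)$. For such $a$, Lemma 4.3(i) applies to $\bar x+\varepsilon\dot x$ and shows that $\dot X_{EE}\in L_1^0$.

The map $a\mapsto\dot X$ is injective. Indeed, suppose $A\dot x=0$. Then $q(\dot x)=0$, so for every feasible $x$ the function $\lambda\mapsto f(x+\lambda\dot x)$ is affine and bounded below. Thus $(Qx+p)^T\dot x=0$ on an open set of points $x$. This gives $Q\dot x=0$ and $a=0$.

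Consequently
$$\nu\le\dim L_1+\dim\mathcal B+tr-\gamma=r(d-r)+e-\gamma.$$
The second inequality follows in the same way from the directions with $B=0$ and $D=0$. For these we apply Lemma 4.3(ii) to $(\bar x+\varepsilon\dot x,\bar U+\varepsilon\dot U)$, and note that $\dot U=0$ implies $Q\dot x=0$.

(ii) Let $B(a)=0$, and let $\ddot X,\ddot U$ be the second derivatives in the direction $a$. Let $\dot X_b,\dot U_b$ be the first derivatives in another direction $b$. Both pairs lie in $\mathcal I$, so
$$\langle\ddot X,\dot U_b\rangle=\langle\dot X_b,\ddot U\rangle.$$
Since $X(w)$ has constant rank, the Schur complement of its $EE$ block vanishes. Hence $\ddot X_{FF}=2B(a)B(a)^T=0$ and $\ddot X_{FM}=2B(a)C(a)^T=0$. Likewise $\ddot U_{EE}=0$ and $\ddot U_{EM}=0$. By (12), the last display reduces to
$$\langle B(b),\ \ddot X_{FE}+\ddot U_{FE}\rangle=0 .$$
Differentiating $U(w)X(w)=0$ twice and taking the $FE$ block gives $\ddot X_{FE}+\ddot U_{FE}=-2D(a)C(a)$. This proves (ii). □

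**4.5 Theorem** (Sharp bounds on the negative eigenvalues) If (1a) and (1b) are in duality, then
$$\nu\le h(d)\qquad\text{and}\qquad\nu-\pi\le\lfloor d^2/4\rfloor .$$
Each bound is attained for every $d\ge1$.

**Proof** (Bounds) Both right sides are nonnegative and nondecreasing in $d$. By Lemma 4.1 we may assume that the pair is reduced and that $\nu\ge1$.

On the subspace $\{a:B(a)=0\}$, (12) gives $|\dot x_+|=|a|$. So $\pi\ge\nu-rs$, which proves the second bound.

If $r=0$ or $s=0$, the corresponding excess is zero and (13) gives $\nu=0$. So $r,s\ge1$ and $d\ge2$. There are three cases.

If $r\ne s$, then one of $e,\tilde e$ is at most $1$ by Lemma 3.1. By (13), $\nu\le\lfloor d^2/4\rfloor+1\le h(d)$.

If $r=s$ and $d=2k$, then $e\le r\le k$, and

$$\text{(14)}\qquad\nu\le r(2k-r)+e\le r(2k+1-r)\le k(k+1).$$

If $r=s$ and $d$ is odd, then $t$ is odd. Suppose that $\nu\ge r(d-r)+2$. By (13), $\gamma\le e-2$ and $\delta\le\tilde e-2$. Apply Lemma 3.3 to the compatible pair with the larger excess, replacing $(C,D)$ by $(D^T,C^T)$ if this is $(\tilde L,\mathcal B^T)$. Its hypotheses hold by Lemma 4.4(ii), so $t$ is even, a contradiction. Hence $\nu\le r(d-r)+1\le h(d)$.

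(Attainment) For $d=1$, a linear program attains both bounds. For even $d$, Example 2.1 attains the first. For $d\ge2$, Example 2.2 with $m=\lfloor d^2/4\rfloor$ attains the second, and it attains the first when $d$ is odd. □

**4.6 Corollary** (Inertias for odd order) Let $d\ge3$ be odd. Nonnegative integers $(\pi,\nu)$ occur for some pair in duality with a constraint of order $d$ if and only if
$$\nu\le\lfloor d^2/4\rfloor+\min(\pi,1).$$

**Proof** Necessity is Theorem 4.5. For sufficiency use the two versions of Example 2.2. Adding the square of a new unconstrained variable to the objective preserves duality and raises $\pi$ by one. □

**4.7 Theorem** (Extremal duality is symplectic) Let (1a) and (1b) be in duality, with $d=2k\ge4$ and $\nu=k(k+1)$. Then there is a nonsingular skew-symmetric matrix $J$ such that
$$U=J(G+Ax)J^T\qquad\text{at every KKT point }(x,U).$$
Moreover, the matrices $G+Ax$ at the KKT points span $S^d$.

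**Proof** Since $h(d')<h(d)$ for $d'<d$, the pair is reduced. The case $r\ne s$ would give $\nu\le k^2+1$. So $r=s$ and equality holds in (14), which means that $r=s=e=k$ and $t=0$. This is true at every point of $\Omega$.

By the last assertion of Lemma 3.2, for each $w\in\Omega$ and each $\xi\in E(w)$ there is $\eta\in F(w)$ with $(\xi\xi^T,\eta\eta^T)\in\mathcal I$. This statement does not depend on the normalization made at $w$.

The same lemma gives $\mathcal B=S^k$ in suitable bases. By (12), the map $(w,\zeta)\mapsto X(w)\zeta$ then has a surjective derivative at $(\bar w,\zeta)$ for any nonzero $\zeta\in E(\bar w)$. So the union of the spaces $E(w)$, $w\in\Omega$, contains a nonempty open set $O\subset R^d$. In the same way, the union of the spaces $F(w)$ has nonempty interior.

The matrices $\xi\xi^T$ with $\xi\in O$ span $S^d$. Hence $\mathcal I$ projects onto its first factor, which proves the last assertion. By (11), $\mathcal I$ contains no pair $(0,U)$ with $U\ne0$. So it is the graph of a nonzero linear map $\Gamma$.

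For $\xi\in O$, the matrix $\Gamma(\xi\xi^T)$ has rank at most one and annihilates $\xi$. These are polynomial conditions, so they hold for all $\xi$. Unique factorization gives
$$\Gamma(\xi\xi^T)=\kappa(\xi)\,v(\xi)v(\xi)^T,$$
where $\kappa$ and the vector $v$ are homogeneous polynomials with $\deg\kappa+2\deg v=2$. Since $v(\xi)^T\xi=0$ identically, $v$ is not constant. Thus $v(\xi)=J\xi$ with $J$ skew-symmetric, and $\kappa$ is constant. It is positive because $\Gamma(\xi\xi^T)\succeq0$ on $O$, and we absorb it into $J$.

Therefore $\Gamma(X)=JXJ^T$ for all $X$. Every $F(w)$ lies in the range of $J$, so $J$ is nonsingular. □

**4.8 Corollary** (Copositive operators with copositive inverses) Let $Q$ be a nonsingular self-adjoint operator on $S^d$ such that $\langle X,Q(X)\rangle\ge0$ and $\langle X,Q^{-1}(X)\rangle\ge0$ for all $X\succeq0$. Then $Q$ has at most $h(d)$ negative eigenvalues. For even $d\ge4$, it has exactly $h(d)$ if and only if $Q(X)=JXJ^T$ for a nonsingular skew-symmetric matrix $J$.

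**Proof** Take $G=0$, $p=0$ and $A$ the identity. Then $f\ge0$ and $g=-\frac12\langle U,Q^{-1}(U)\rangle\le0$ on the feasible sets, so the pair is in duality. The bound and the necessity follow from Theorems 4.5 and 4.7. For sufficiency, every nonsingular skew-symmetric matrix is congruent to the one in Example 2.1, and the corresponding quadratic forms on $S^d$ have the same inertia. □
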